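\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Conditional Safety Theorem for Adversarially Robust Parabolic Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Certifying a car-like robot against an obstacle that accelerates and turns requires comparing the effects of the two agents on a safety barrier. Sah, Banday, and Keshavan made this comparison for their Adversarially Robust Dynamic Parabolic Control Barrier Function (AR-DPCBF). Their main theorem concerns a kinematic bicycle with bounded inputs and with speed in a fixed positive range. Under conditions on the gains and an authority inequality, it shows that the barrier condition and the single-obstacle safety program can be satisfied on a specified part of the boundary of the safe set. It also gives invariance along trajectories that stay in an engagement envelope, keep the program feasible, and have an assumed clearance property. We give a short, self-contained proof of the whole theorem, with the same constants. The gain shared by the two agents turns out to be the norm of the barrier's gradient with respect to the relative velocity. The chain rule and the Cauchy--Schwarz inequality then bound the barrier rate, and one explicit input supplies the required authority. The proof needs no equations of motion in a rotating frame, no trigonometric expansion, and no optimization over inputs. For one obstacle, using this input as a fallback removes the feasibility hypothesis from the invariance statement, with the other hypotheses retained.
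\end{abstract}

\begin{IEEEkeywords}
Control barrier functions, maneuvering obstacles, nonholonomic robots, matched disturbances.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A robot that moves among other agents cannot count on them to hold their course. Its safety certificate has to survive every acceleration and turn available to an obstacle, while its own actuators are limited. For a nonholonomic robot the comparison looks delicate, because the usefulness of braking and steering changes with the heading.

Control Barrier Functions (CBFs)~\cite{ames} turn safety into a pointwise constraint on the input. Barriers built from the relative velocity, such as the collision cone~\cite{c3bf} and the Dynamic Parabolic CBF (DPCBF)~\cite{park}, expose both inputs of a bicycle after one differentiation. Validity under input limits is proved for the DPCBF in~\cite{park}, and for a shifted cone in~\cite{kashiri}. Both proofs assume obstacles of constant velocity and distinguish a case in which acceleration is effective from one in which steering is.

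Robust control offers general tools for unknown inputs. A bounded disturbance that enters alongside the control can be dominated by pushing along the gradient of a Lyapunov function, as in the min-max controllers of Gutman and Leitmann~\cite{gutman,leitmann}. Robust CBFs bound disturbances through gradient norms in a similar way~\cite{jankovic,breeden}. For cars, a state-dependent set of admissible inputs can be replaced by an inscribed disc~\cite{tiriolo}.

Sah, Banday, and Keshavan~\cite{sah} contract the DPCBF to account for obstacle maneuvers and prove a conditional safety theorem for the result, the AR-DPCBF~\cite[Thm.~10]{sah}. Theirs is the only earlier proof that we know. It derives the equations of motion in the rotating line-of-sight (LoS) frame (Lemma~1 there), differentiates the barrier parameters separately (Lemma~6), and regroups the resulting terms. It bounds the obstacle's contribution through the amplitudes of two sinusoids, and checks by a trigonometric expansion that the robot's coefficients have the same amplitude (Lemma~7). It then maximizes over the input box (Proposition~8) and estimates the drift (Lemma~9) and the slip term separately.

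In this paper, we differentiate in the fixed frame instead. There the two agents affect the relative velocity only through the difference of their accelerations, so both act through one gradient vector. Their gains are equal for this reason alone, and the classical ideas above apply directly. Those ideas are not ours, and the barrier, the theorem, and its constants belong to~\cite{sah}. Our contributions are the following.

\begin{enumerate}
\item We identify the gain, control coefficients, and drift of~\cite{sah} in terms of two gradients. One chain rule then replaces the rotating-frame calculation, and the common-gain identity needs no separate proof.
\item We prove all three parts of the theorem under its original hypotheses, using one inequality and one explicit input. No result of~\cite{sah} is invoked.
\item For one obstacle, we show that falling back on this input makes the feasibility hypothesis unnecessary for invariance. The speed, envelope, and clearance hypotheses remain.
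\end{enumerate}

Section~\ref{sec:problem} fixes the model and the quantities in the theorem. Section~\ref{sec:validity} contains the entire proof, and Section~\ref{sec:conc} concludes.

\section{Background and Problem Statement}
\label{sec:problem}

The setting is that of~\cite{sah}, in shorter notation. A superscript $\perp$ denotes counterclockwise rotation by $\pi/2$.

\subsection{Kinematic Bicycle and Obstacle Models}

The robot has position $p_{\rm rob}$, speed $v$, heading vector $e=(\cos\theta,\sin\theta)$, and input $u=(a,\beta)$. The obstacle has position $p_{\rm obs}$, speed $v_{\rm obs}$, heading vector $e_{\rm obs}=(\cos\theta_{\rm obs},\sin\theta_{\rm obs})$, and input $(a_{\rm obs},\omega_{\rm obs})$. With $\ell_r>0$, their joint state $x$ obeys
\begin{align*}
\dot p_{\rm rob}&=ve+v\beta e^\perp, & \dot\theta&=v\beta/\ell_r, & \dot v&=a,\\
\dot p_{\rm obs}&=v_{\rm obs}e_{\rm obs}, & \dot\theta_{\rm obs}&=\omega_{\rm obs}, & \dot v_{\rm obs}&=a_{\rm obs}.
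\end{align*}
Trajectories are absolutely continuous and satisfy these equations almost everywhere. The relative position $p=p_{\rm obs}-p_{\rm rob}$ and the no-slip relative velocity $w=v_{\rm obs}e_{\rm obs}-ve$ satisfy
\begin{equation}
\dot p=w-v\beta e^\perp,\qquad \dot w=z_{\rm obs}-z(u),
\label{eq:rel}
\end{equation}
where, by the product rule,
\begin{align*}
z(u)&=ae+(v^2/\ell_r)\beta e^\perp,\\
z_{\rm obs}&=a_{\rm obs}e_{\rm obs}+v_{\rm obs}\omega_{\rm obs}e_{\rm obs}^\perp .
\end{align*}
The inputs range over the boxes
\begin{align*}
\mathcal U&=\{|a|\le a_{\max},\ |\beta|\le\beta_{\max}\},\\
\mathcal F&=\{|a_{\rm obs}|\le a_{\rm obs,max},\ |\omega_{\rm obs}|\le\omega_{\rm obs,max}\},
\end{align*}
with $a_{\max},\beta_{\max}>0$. In terms of the speed limits assumed below, the obstacle's capability and the robot's authority are
\begin{align*}
\kappa&=a_{\rm obs,max}+v_{\rm obs,max}\,\omega_{\rm obs,max},\\
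c_{\min}&=\min\{a_{\max},\ v_{\min}^2\beta_{\max}/\ell_r\}.
\end{align*}

\subsection{AR-DPCBF Review}

Fix a safety radius $r>0$ and gains $k_\lambda,k_\mu,\gamma>0$. Put
\begin{gather*}
d=\sqrt{\|p\|^2-r^2},\qquad s=\|w\|,\qquad n=p/\|p\|,\\
\xi=w\cdot n,\qquad \eta=w\cdot n^\perp .
\end{gather*}
The components $\xi,\eta$ are written $\tilde v_{{\rm rel},x},\tilde v_{{\rm rel},y}$ in~\cite{sah}. The nominal barrier is $h=\xi+k_\lambda d\eta^2/s+k_\mu d$, and the contracted barrier is
\begin{equation}
\begin{gathered}
h^*=\xi+\lambda^*\eta^2+k_\mu d-\frac{\kappa d}{\gamma s},\\
\lambda^*=\frac1s\Bigl(k_\lambda d-\frac{\kappa}{\gamma a_{\max}}\Bigr).
\end{gathered}
\label{eq:h}
\end{equation}
Since $\kappa\ge0$, we have $h^*\le h$. The safe set is $\mathcal C^*=\{h^*\ge0\}$. Following~\cite{sah}, its boundary means $\{h^*=0\}$ and its interior means $\{h^*>0\}$.

\subsection{Standing Assumptions}

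\begin{assumption}\label{as:obs}
The obstacle uses inputs in $\mathcal F$, and its speed satisfies $0\le v_{\rm obs}\le v_{\rm obs,max}$.
\end{assumption}

\begin{assumption}\label{as:rob}
The robot uses inputs in $\mathcal U$, and its speed satisfies $0<v_{\min}\le v\le v_{\max}$.
\end{assumption}

\begin{assumption}\label{as:env}
Constants $s_{\min}>0$ and $d_{\max}>r$ are given. The engagement envelope $\Omega$ consists of the states with $0\le d\le d_{\max}$ and $s\ge s_{\min}$.
\end{assumption}

\begin{assumption}[Clearance property]\label{as:clear}
Along the trajectory under consideration, if $d(0)>r$ and $h\ge0$ on an interval $[0,t]$, then $d\ge r$ on $[0,t]$.
\end{assumption}

In~\cite{sah}, the last assumption is imposed on all closed-loop trajectories. We need it only for the one at hand. Set
\[
\mathcal K=\Omega\cap\{d\ge r\},\qquad \mathcal B=\mathcal K\cap\{h^*=0\}.
\]

\subsection{Adversarial CBF and Runtime Program}

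\begin{definition}\label{def:acbf}
The \emph{adversarial CBF (A-CBF) condition} holds at $x\in\mathcal B$ if, for each obstacle input in $\mathcal F$, some $u\in\mathcal U$ gives $\dot h^*\ge0$.
\end{definition}

The controller of~\cite{sah} is specified by the following formulas, in which $\tilde\theta$ is the angle from $n$ to $e$:
\begin{align*}
\sigma&=\lambda^*\eta^2/s^2-\kappa d/(\gamma s^3),\\
A&=k_\lambda\eta^2/s+k_\mu-\kappa/(\gamma s),\\
\Lambda&=\sqrt{(1-\sigma\xi)^2+(2\lambda^*-\sigma)^2\eta^2},\\
D^*&=A\|p\|\xi/d+\eta^2(1-2\lambda^*\xi)/\|p\|,\\
C_a'&=-\cos\tilde\theta-2\lambda^*\eta\sin\tilde\theta+\sigma\,w\cdot e,\\
C_\beta'&=(v^2/\ell_r)\bigl(\sin\tilde\theta-2\lambda^*\eta\cos\tilde\theta+\sigma\,w\cdot e^\perp\bigr).
\end{align*}
Write $C'=(C_a',C_\beta')$ and $s_{\max}=v_{\max}+v_{\rm obs,max}$. The slip allowance is $\varepsilon=v_{\max}\beta_{\max}(M_1+M_2)$, where
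\begin{align*}
M_1&=\Bigl(k_\lambda s_{\max}+k_\mu+\frac{\kappa}{\gamma s_{\min}}\Bigr)\frac{\sqrt{d_{\max}^2+r^2}}{r},\\
M_2&=\frac{s_{\max}}{\sqrt2\,r}\Bigl(1+\frac{2k_\lambda d_{\max}s_{\max}}{s_{\min}}\Bigr).
\end{align*}
Let $\psi$ be a locally Lipschitz function of class $\mathcal K_\infty$. The \emph{runtime program} minimizes $\|u-u_{\rm ref}\|^2$ over $u\in\mathcal U$ subject to
\begin{equation}
G(x,u):=D^*+C'\cdot u-\kappa\Lambda-\varepsilon\ \ge\ -\psi(h^*),
\label{eq:qp}
\end{equation}
with one such constraint for each obstacle. Finally, let $\Lambda_{\min}=\inf_{\mathcal B}\Lambda$ and $D_{\min}=\inf_{\mathcal B}D^*$.

\section{Validity of the Adversarial Certificate}
\label{sec:validity}

We show that $G$ is a lower bound for $\dot h^*$, and then exhibit an input that makes $G$ nonnegative on $\mathcal B$.

\subsection{The Exact Derivative}

The barrier depends on the state only through $(p,w)$, and it is smooth where $d,s>0$. On that region put
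\[
g=\nabla_w h^*,\qquad q=\nabla_p h^*.
\]

\begin{lemma}\label{lem:grad}
The two gradients are
\begin{align}
g&=n+2\lambda^*\eta\,n^\perp-\sigma w,\label{eq:g}\\
q&=\frac{A\|p\|}{d}\,n+\frac{\eta(1-2\lambda^*\xi)}{\|p\|}\,n^\perp.\label{eq:q}
\end{align}
Consequently,
\begin{equation}
\Lambda=\|g\|,\qquad D^*=q\cdot w,\qquad C'\cdot u=-g\cdot z(u).
\label{eq:ident}
\end{equation}
\end{lemma}

\begin{proof}
View \eqref{eq:h} as a function of four scalars $\xi,\eta,d,s$. Its partial derivatives, and the gradients of these scalars, are
\[
\begin{array}{c|cccc}
 &\xi&\eta&d&s\\ \hline
\partial h^*&1&2\lambda^*\eta&A&-\sigma s\\
\nabla_w&n&n^\perp&0&w/s\\
\nabla_p&\eta n^\perp/\|p\|&-\xi n^\perp/\|p\|&p/d&0
\end{array}
\]
For the last row, the polar angle of $p$ has gradient $n^\perp/\|p\|$, and the derivatives of $n,n^\perp$ in that angle are $n^\perp,-n$. The chain rule gives \eqref{eq:g} and \eqref{eq:q}. Substituting $w=\xi n+\eta n^\perp$ gives the first two identities in \eqref{eq:ident}. In the basis $(n,n^\perp)$ we have $e=(\cos\tilde\theta,\sin\tilde\theta)$ and $e^\perp=(-\sin\tilde\theta,\cos\tilde\theta)$. Thus $C_a'=-g\cdot e$ and $C_\beta'=-(v^2/\ell_r)\,g\cdot e^\perp$, which is the third.
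\end{proof}

\subsection{Worst-Case Obstacle and Slip Contributions}

\begin{lemma}\label{lem:rate}
Let Assumptions~\ref{as:obs}--\ref{as:env} hold and let $\kappa\le\gamma a_{\max}k_\lambda r$. At every $x\in\mathcal K$ we have $\|q\|\le M_1+M_2$ and, for all inputs in $\mathcal U$ and $\mathcal F$,
\begin{equation}
\dot h^*\ge G(x,u).
\label{eq:rate}
\end{equation}
\end{lemma}

\begin{proof}
On $\mathcal K$ we have $r\le d\le d_{\max}$, so $\sqrt2\,r\le\|p\|\le\sqrt{d_{\max}^2+r^2}$. Also $|\xi|,|\eta|\le s$ and $s_{\min}\le s\le s_{\max}$, and the hypothesis on $\kappa$ gives $0\le\lambda^*\le k_\lambda d_{\max}/s_{\min}$. Hence the two coefficients in \eqref{eq:q} are at most $M_1$ and $M_2$ in absolute value, and $\|q\|\le M_1+M_2$. By \eqref{eq:rel} and \eqref{eq:ident},
\begin{equation}
\begin{aligned}
\dot h^*&=q\cdot\dot p+g\cdot\dot w\\
&=D^*+C'\cdot u+g\cdot z_{\rm obs}-v\beta\,q\cdot e^\perp .
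\end{aligned}
\label{eq:chain}
\end{equation}
Since $\|z_{\rm obs}\|\le\kappa$, the Cauchy--Schwarz inequality bounds the last two terms below by $-\kappa\Lambda$ and $-\varepsilon$.
\end{proof}

\subsection{Control Authority}

We let the robot accelerate against $g$ with magnitude $c_{\min}$. Put $\nu=g/\|g\|$, or $\nu=n$ if $g=0$, and define
\begin{equation}
u^\sharp(x)=-c_{\min}\Bigl(\nu\cdot e,\ \frac{\ell_r}{v^2}\,\nu\cdot e^\perp\Bigr).
\label{eq:usharp}
\end{equation}
This input lies in $\mathcal U$, because $c_{\min}\le a_{\max}$ and $c_{\min}\ell_r/v^2\le\beta_{\max}$. It produces $z(u^\sharp)=-c_{\min}\nu$, so \eqref{eq:ident} gives
\begin{equation}
G(x,u^\sharp)=D^*+(c_{\min}-\kappa)\Lambda-\varepsilon .
\label{eq:auth}
\end{equation}

\subsection{Sufficient Condition for Safety}

\begin{theorem}[Sah, Banday, and Keshavan {\cite[Thm.~10]{sah}}]\label{thm:main}
Let Assumptions~\ref{as:obs}--\ref{as:env} hold, and suppose that
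\begin{equation}
\begin{gathered}
\kappa\le\gamma a_{\max}k_\lambda r,\qquad \kappa\le\gamma k_\mu s_{\min},\\
k_\mu d_{\max}<2s_{\min}.
\end{gathered}
\label{eq:gains}
\end{equation}
Then $D_{\min}>-\infty$ and $\Lambda_{\min}>0$. If moreover $\kappa<c_{\min}$ and
\begin{equation}
(c_{\min}-\kappa)\Lambda_{\min}\ge\varepsilon-D_{\min},
\label{eq:feas}
\end{equation}
then:
\begin{enumerate}
\item[(i)] At every $x\in\mathcal B$, the gradient of $h^*$ is nonzero and the A-CBF condition holds.
\item[(ii)] With one obstacle, the runtime program is feasible at every $x\in\mathcal B$.
\item[(iii)] Consider a trajectory, with arbitrary obstacle inputs in $\mathcal F$, that satisfies Assumption~\ref{as:clear} and starts with $h^*>0$ and $d>r$. Suppose that on $[0,t_1]$ it stays in $\Omega$ and its input satisfies \eqref{eq:qp}, as is the case while the runtime program is feasible and its solution is applied. Then $h^*>0$ and $d\ge r$ on $[0,t_1]$. In particular, such a trajectory can leave $\mathcal C^*\cap\Omega$ only through $\partial\Omega$.
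\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The constants.} On $\mathcal B$ we have $|D^*|=|q\cdot w|\le(M_1+M_2)s_{\max}$, so $D_{\min}>-\infty$. By \eqref{eq:h}, $\sigma s^2=h^*-\xi-k_\mu d$. On $\mathcal B$, where $h^*=0$, completing the square therefore gives
\[
\Lambda\ge1-\sigma\xi=1+\frac{\xi(\xi+k_\mu d)}{s^2}
\ge1-\Bigl(\frac{k_\mu d_{\max}}{2s_{\min}}\Bigr)^2 .
\]
The right side is positive by \eqref{eq:gains}. (This is the bound of~\cite[Lemma~14]{sah}, obtained from the same substitution.)

\emph{(i) and (ii).} Let $x\in\mathcal B$. By \eqref{eq:auth}, $\kappa<c_{\min}$, and \eqref{eq:feas},
\[
G(x,u^\sharp)\ge D_{\min}+(c_{\min}-\kappa)\Lambda_{\min}-\varepsilon\ge0 .
\]
Since $\psi(h^*)=0$, the input $u^\sharp$ satisfies \eqref{eq:qp}, which proves (ii). By \eqref{eq:rate}, it gives $\dot h^*\ge0$ against every obstacle input. Also $(\partial_vh^*,\partial_\theta h^*)=-(g\cdot e,\ v\,g\cdot e^\perp)\ne0$, because $\|g\|=\Lambda>0$. This proves (i).

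\emph{(iii).} Put $y(t)=h^*(x(t))$, and suppose that $y$ has a first zero $T\in(0,t_1]$. On $[0,T]$ we have $h\ge h^*\ge0$, so Assumption~\ref{as:clear} places the trajectory in $\mathcal K$ on this interval. Let $L\ge0$ be a Lipschitz constant for $\psi$ on $[0,\max_{[0,T]}y]$. By \eqref{eq:rate} and \eqref{eq:qp},
\[
\dot y\ge G\ge-\psi(y)\ge-Ly
\]
almost everywhere on $[0,T]$. Hence $y(t)\exp(Lt)$ is nondecreasing there, which contradicts $y(0)>0=y(T)$. Thus $h\ge h^*>0$ on $[0,t_1]$, and Assumption~\ref{as:clear} gives $d\ge r$.
\end{proof}

\begin{remark}
The obstacle's inputs entered only through $\|z_{\rm obs}\|\le\kappa$. The theorem therefore holds unchanged if $\mathcal F$ is replaced by the Kamm circle $a_{\rm obs}^2+(v_{\rm obs}\omega_{\rm obs})^2\le\kappa^2$, without the trust-region problem anticipated in~\cite[Remark~1]{sah}. The second inequality in \eqref{eq:gains} was not used.
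\end{remark}

\begin{remark}
As in~\cite{sah}, the speed limits, membership in $\Omega$, and Assumption~\ref{as:clear} are hypotheses that the controller does not enforce. The last is a real restriction. At a state with $d=r$, $e=n$, $\eta=0$, and $-k_\mu r<\xi<0$, we have $h>0$, yet $\dot d=\|p\|\xi/d<0$ for every input.
\end{remark}

Feasibility away from $\mathcal B$ is also left as a hypothesis in~\cite{sah}. With one obstacle, the explicit input lets us do without it.

\begin{corollary}\label{cor:fallback}
Let there be one obstacle, and let the hypotheses of Theorem~\ref{thm:main} hold. Part (iii) remains true if, at almost every time, the input either satisfies \eqref{eq:qp} or equals $u^\sharp(x)$.
\end{corollary}

\begin{proof}
Take $y$, $T$, and $L$ as above, so that $x(T)\in\mathcal B$. The two terms of \eqref{eq:q} are orthogonal, so $\|q\|\le\sqrt{M_1^2+M_2^2}$ on $\mathcal K$. Then \eqref{eq:chain} gives $\dot y\ge G+\delta$ on $[0,T]$, where
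\[
\delta=\varepsilon-v_{\max}\beta_{\max}\sqrt{M_1^2+M_2^2}>0 .
\]
The right side of \eqref{eq:auth} is continuous along the trajectory and nonnegative at $T$. It is therefore at least $-\delta$ on some interval $[T',T]$ with $0\le T'<T$. There $u^\sharp$ gives $\dot y\ge0$, and an input satisfying \eqref{eq:qp} gives $\dot y\ge-Ly$. So $y(t)\exp(Lt)$ is nondecreasing on $[T',T]$, which contradicts $y(T')>0=y(T)$. The proof ends as before.
\end{proof}

The corollary covers the controller that solves the runtime program when it is feasible and applies $u^\sharp$ otherwise. This feedback can be discontinuous, and the existence of closed-loop solutions is assumed, as it is in~\cite{sah}.

\section{Conclusion}
\label{sec:conc}

The AR-DPCBF theorem rests on two facts. The accelerations of the robot and the obstacle act through the same gradient $\nabla_wh^*$, and the robot can produce an acceleration of size $c_{\min}$ in any direction. Together with the chain rule, these give the boundary statements, and an integrating factor gives conditional invariance. Enforcing the speed, envelope, and clearance hypotheses, and guaranteeing feasibility for several obstacles, are not addressed here.

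\begin{thebibliography}{10}

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{c3bf}
B.~G. Goswami, M.~Tayal, K.~Rajgopal, P.~Jagtap, and S.~Kolathaya, ``Collision cone control barrier functions: Experimental validation on UGVs for kinematic obstacle avoidance,'' in \emph{Proc. American Control Conf.}, 2024, pp.~325--331.

\bibitem{park}
H.~K. Park, T.~Kim, and D.~Panagou, ``Beyond collision cones: Dynamic obstacle avoidance for nonholonomic robots via dynamic parabolic control barrier functions,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2026, arXiv:2510.01402.

\bibitem{kashiri}
A.~Kashiri and Y.~Yaz{\i}c{\i}o\u{g}lu, ``SC3BF: Shifted collision cone control barrier function for dynamic obstacle avoidance,'' arXiv:2610.08332, 2026.

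\bibitem{gutman}
S.~Gutman, ``Uncertain dynamical systems---A Lyapunov min-max approach,'' \emph{IEEE Trans. Autom. Control}, vol.~24, no.~3, pp.~437--443, 1979.

\bibitem{leitmann}
G.~Leitmann, ``One method for robust control of uncertain systems: Theory and practice,'' \emph{Kybernetika}, vol.~32, no.~1, pp.~43--62, 1996.

\bibitem{jankovic}
M.~Jankovic, ``Robust control barrier functions for constrained stabilization of nonlinear systems,'' \emph{Automatica}, vol.~96, pp.~359--367, 2018.

\bibitem{breeden}
J.~Breeden and D.~Panagou, ``Robust control barrier functions under high relative degree and input constraints for satellite trajectories,'' \emph{Automatica}, vol.~155, 111109, 2023.

\bibitem{tiriolo}
C.~Tiriolo and W.~Lucia, ``A feedback linearized model predictive control strategy for input-constrained self-driving cars,'' arXiv:2405.01753, 2024.

\bibitem{sah}
C.~K. Sah, B.~Banday, and J.~Keshavan, ``Adversarially robust geometric safety certificates for nonholonomic robots against maneuvering obstacles,'' arXiv:2609.37126, 2026.

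\end{thebibliography}

\end{document}
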